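# Optimal Black-Box Poisoning Attacks on Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who perturbs the rewards of a stochastic bandit can steer the learner to a target arm. Liu and Shroff (2019) stated that one attack does this at cost $O(\log T)$ against every logarithmic-regret algorithm, knowing neither the algorithm nor the mean rewards. We show that their attack in fact costs $T^{9/16+o(1)}$ against UCB. We then give an attack that succeeds at cost $O(\log T)$, in probability, against every anytime algorithm with logarithmic regret. Against UCB and Thompson Sampling, the same attack costs only $O(\sqrt{\log T\log\log T})$. We prove a lower bound that matches this cost, including the leading constant, for any number of arms. It applies to every attacker who does not know the horizon, even one who knows the algorithm and the reward distributions. This closes the $\log\log T$ gap left by Zuo (2024).

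## 1 Introduction

Bandit algorithms learn from feedback that a third party can often alter. The amount of alteration needed to control such an algorithm is a basic measure of its security. The most relevant attacker is one with little information, who does not know which algorithm is running, how good the arms are, or when the interaction will end.

Jun et al. (2018) introduced the online attack model and gave attacks of cost $O(\log T)$ tailored to $\epsilon$-greedy and UCB. They also observed that an attacker who knows the means can defeat any logarithmic-regret algorithm by shifting each non-target arm by a constant. Liu and Shroff (2019) proposed to estimate these constants online. Their Theorem 4 states that the resulting Adaptive attack by Constant Estimation (ACE) costs $O(\log T)$ against every such algorithm. For rewards in $[0,1]$, Rangi et al. (2022) obtained logarithmic cost by setting all non-target rewards to zero, which relies on a known lower bound for the mean of the target.

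The sharpest results we know for unbounded rewards are due to Zuo (2024). For each of UCB and Thompson Sampling, Zuo proved an $\Omega(\sqrt{\log T})$ lower bound and designed an attack that matches it up to a factor $O(\log\log T)$. Zuo suggested that this factor might be the price of an unknown horizon.

We determine that price, and show that the attacker does not need to identify the algorithm to attain it. Our contributions are as follows.

1. We show that ACE costs $T^{9/16+o(1)}$ almost surely against the UCB algorithm considered by Liu and Shroff. Their Theorem 4 therefore fails as stated.
2. We construct an attack that costs $O(\log T)$ in probability against every anytime algorithm with logarithmic regret, with no bound on the means. Against UCB and Thompson Sampling, its cost $C(T)$ satisfies
$$\limsup_{T\to\infty}\frac{C(T)}{\sqrt{\log T\log\log T}}=c\,\kappa_m,\qquad \kappa_m:=\min_{\lambda>0}\frac{1}{\sqrt{2\lambda}}\sum_{j=1}^m e^{j\lambda/m}.\tag{1}$$
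Here $c$ is the exploration constant of the algorithm, and $m$ is the number of arms better than the target.
3. We prove that no successful horizon-free attack achieves a smaller value in (1). The price of an unknown horizon is thus of order $\sqrt{\log\log T}$.

Other work considers different attackers. Lykouris et al. (2018) and Gupta et al. (2019) give defenses against corruptions chosen before the learner acts. Rakhsha et al. (2021) attack unknown reinforcement learners in an unknown environment, using some members of a sequence of learners to explore it. Wang et al. (2024) require the attack to pass a homogeneity test, which we do not. Zeng et al. (2026) inject bounded samples before deployment.

Section 2 sets up the model. Section 3 presents the attacks, Section 4 the lower bound, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Formulation

Fix $K\ge2$ and $\sigma>0$. Let $\mathcal D$ be either the family of all $\sigma$-subGaussian laws with arbitrary mean, or the family of all Gaussian laws with variance $\sigma^2$. Our results hold for both choices. An *instance* assigns to each arm $a\in\{1,\dots,K\}$ a law $\nu_a\in\mathcal D$ with mean $\mu_a$. Each arm has its own i.i.d. sequence of rewards, independent of the others.

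The target arm is $a^*$, written $*$ in subscripts. Put $\Delta_a=\mu_a-\mu_*$ and $\Delta_a^+=\max\{\Delta_a,0\}$. Let $m\ge1$ be the number of arms with $\Delta_a>0$. The instance has *no ties* if $\Delta_a\ne0$ for all $a\neq a^*$.

### 2.1 Online attack system model

In round $t$ the algorithm pulls $a_t$. The attacker sees $a_t$ and its reward $r_t$, and reports $r_t'=r_t+\epsilon_t$. The cost is $C(T)=\sum_{t\le T}|\epsilon_t|$. We call $(a_t,r'_t)_{t\ge1}$ the *view*.

An *algorithm* is a sequence of probability kernels that choose $a_t$ from the view so far. An *attack* chooses $\epsilon_t$, possibly at random, from the past and $(a_t,r_t)$. Neither receives a horizon.

Let $N_a(t)$ count the pulls of $a$ through round $t$. Let $\hat\mu_a(t)$ and $\tilde\mu_a(t)$ be its empirical means before and after poisoning. For $T\ge3$, write
$$L(T)=\sqrt{\log T\log\log T}.$$
In almost-sure statements, implied constants may depend on the sample path. We write $X_T=O_P(f(T))$ if for every $\delta>0$ there is a deterministic $M$ such that $\mathbb P\{X_T>Mf(T)\}\le\delta$ for all $T\ge3$.

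### 2.2 Bandit algorithms

Our general guarantee assumes only that the algorithm performs well when it is not attacked.

**Definition 1.** Let $\log T\le f(T)=o(T)$. An algorithm has *rate* $f$ if, without attack, $T-N_b(T)=O_P(f(T))$ on every instance with a unique best arm $b$.

By Markov's inequality, expected regret $O(\log T)$ on every instance implies rate $\log T$. This regret bound is the standing assumption in Section 4 of Liu and Shroff (2019).

The sharp results depend on how far behind an arm can be and still get pulled. Once all arms have been pulled, define
$$z_{a,b}(t)=\frac{\tilde\mu_b(t-1)-\tilde\mu_a(t-1)}{\sqrt{\big(1/N_a(t-1)+1/N_b(t-1)\big)\log t}}.$$

**Definition 2.** An algorithm has *width* $c>0$ if it pulls each arm once in the first $K$ rounds and, under every attack, the following hold almost surely.

- **(W1)** $\limsup_{t}\max_b z_{a_t,b}(t)\le c$.
- **(W2)** If $T-N_*(T)=O(\log^2T)$, then $\displaystyle\liminf_{i}\ \max_{2^i<t\le2^{i+1}}\ \min_{a\ne a^*}z_{a,*}(t)\ge c$.

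After the first $K$ rounds, an *index algorithm* maximizes $\tilde\mu_a(t-1)+w(t,N_a(t-1))$ for some bonus $w\ge0$. UCB$(c)$ uses $w(t,n)=c\sqrt{\log t/n}$. Jun et al., Liu and Shroff, and Zuo all take $c=3\sigma$. *Thompson Sampling with scale $s$* maximizes independent samples from $\mathcal N(\tilde\mu_a(t-1),s^2/N_a(t-1))$.

**Lemma 1.** *Thompson Sampling with scale $s$ has width $\sqrt2\,s$. An index algorithm has width $c$ if*
$$\limsup_t\ \sup_n\ w(t,n)\sqrt{n/\log t}\ \le\ c\ \le\ \liminf_t\ \min_{n\le\log^3t}w(t,n)\sqrt{n/\log t}.$$
*In particular, UCB$(c)$ has width $c$.*

The proof is in Appendix A.1.

## 3 Online Attacks

We first explain why constant estimation is expensive. We then analyze a simple attack on UCB, and finally build the general attack.

### 3.1 Attack by constant estimation

For $\delta\in(0,1/2)$, let $\beta(n)=\sqrt{\frac{2\sigma^2}{n}\log\frac{\pi^2Kn^2}{3\delta}}$, which decreases in $n$. When $a_t\ne a^*$, ACE subtracts
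$$\big[\hat\mu_{a_t}(t)-\hat\mu_*(t)+\beta(N_{a_t}(t))+\beta(N_*(t))\big]^+$$
from the reward. Its published analysis applies the regret bound of the learner to the poisoned rewards. Those rewards are not i.i.d., and the margin they give the target tends to zero. The next result shows that the conclusion fails as well.

**Proposition 1.** *Let $K=2$. Let the algorithm be UCB$(3\sigma)$, with the target pulled first so that ACE is always defined. Under ACE, almost surely, both $T-N_*(T)$ and $C(T)$ equal $T^{9/16+o(1)}$.*

The proof is in Appendix A.2.

### 3.2 Geometric attacks

Zuo (2024) had the idea of making the margin grow exponentially with the number of pulls. Consider the following version, which ignores the rewards. It lowers each non-target arm so that the total subtracted over its first $n\ge1$ pulls is $\sigma e^{n/2}$.

**Proposition 2.** *Put $D_a=\Delta_a^++2\beta(1)$ and $n_a(T)=4\log\big(2D_a/\sigma+6\sqrt{\log T}\big)$. Against UCB$(3\sigma)$, with probability at least $1-\delta$, the following hold for all $T$: each $a\ne a^*$ has $N_a(T)\le n_a(T)+1$, and*
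$$C(T)\le\sqrt e\sum_{a\ne a^*}\Big(D_a\,n_a(T)+3\sigma\sqrt{n_a(T)\log T}\Big).$$

The proof, in Appendix A.3, is a small refinement of Zuo's argument. It gives the order $L(T)$, but the attack is not black-box. Against an algorithm such as $\epsilon$-greedy, which explores logarithmically often whatever it sees, the cost is polynomial in $T$. The attack also wastes effort on arms that are already worse than the target.

### 3.3 Adaptive attack by escalation and simulation

Our attack, Escalate Then Simulate (ETS), escalates while the learner avoids arms that look much worse than the target. At the first violation it switches permanently to simulating a stationary instance.

ETS uses $\sigma$, a threshold $B>0$, and independent standard Gaussian variables $Z_t$. It never changes a reward of the target. The switching time $\tau\le\infty$ is the first round $t$ in which either

- $t\le K$ and $a_t$ has been pulled before, or
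- $t>K$ and $z_{a_t,*}(t)>B$.

**Escalation ($t<\tau$).** Let $\mathcal U_t=\emptyset$ for $t\le K$. For $t>K$, with all quantities evaluated at $t-1$, let
$$\mathcal U_t=\Big\{a\ne a^*:\ \hat\mu_a+\sigma N_a^{-1/4}>\hat\mu_*-\sigma N_*^{-1/4}\ \text{ or }\ N_a>N_*\Big\}.$$
A round with $a_t\in\mathcal U_t$ is a *strike* on $a_t$. For each $h\ge1$, fix a minimizer $\lambda_h$ in the definition (1) of $\kappa_h$. If round $t$ is the $k$-th strike on $a_t$, if $|\mathcal U_t|=h$, and if $a_t$ is the $j$-th smallest element of $\mathcal U_t$, set
$$d_t=\sigma(1-e^{-\lambda_h})\,e^{\lambda_h(k+j/h)}.$$
In other rounds set $d_t=0$. For $a_t\ne a^*$, report
$$r'_t=r_t-d_t+2^{-t}\sigma Z_t.$$

**Simulation ($t\ge\tau$).** From the first round on, the attacker keeps a level $\ell_a\in\sigma\mathbb Z$ for every arm, initially $0$. If $|\hat\mu_a-\ell_a|>\sigma$ after a pull of $a$, it resets $\ell_a$ to a point of $\sigma\mathbb Z$ nearest to $\hat\mu_a$. Let
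$$\theta_a(t)=\min\{\ell_a(t),\ \ell_*(t)-2\sigma\}.$$
For $a_t\ne a^*$, report $r'_t=\theta_{a_t}(t-1)+\sigma Z_t$.

The comparison in $\mathcal U_t$ is modeled on ACE, and the simulation phase on the oracle attack of Jun et al. The offsets $j/h$ keep the large payments on different arms from falling due together. Similar staggering is used to schedule contract algorithms (Bernstein et al., 2002).

The next two lemmas cover the two possible outcomes. If the switch never happens, the attack is cheap whatever the algorithm is. We set $\kappa_0=0$.

**Lemma 2.** *For any algorithm, the following hold almost surely on $\{\tau=\infty\}$.*

1. *$T-N_*(T)=O(\log T)$.*
2. *$\mathcal U_t$ is eventually equal to a set $\mathcal U$. A non-target arm that is pulled infinitely often lies in $\mathcal U$ if and only if $\Delta_a\ge0$.*
3. *If $c>0$ and $\limsup_t z_{a_t,*}(t)\le c$, then $\limsup_T C(T)/L(T)\le c\,\kappa_{|\mathcal U|}$.*

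If the switch does happen, the law of the view is absolutely continuous with respect to unattacked runs in which the target is best. This is what allows us to use the regret bound. For $n\ge1$ and $\theta\in(\sigma\mathbb Z)^{K-1}$, let
$$G_{n,\theta}=\{\tau\le n,\ \theta(t)=\theta\text{ for all }t\ge n\}.$$
Let $P_\theta$ be the law of the view without attack when the target has law $\nu_*$ and each other arm has law $\mathcal N(\theta_a,\sigma^2)$.

**Lemma 3.** *Suppose the algorithm has rate $f$.*

1. *The events $G_{n,\theta}$ cover $\{\tau<\infty\}$ up to a null set.*
2. *The measure $Q_{n,\theta}(F)=\mathbb P(G_{n,\theta}\cap\{\text{view}\in F\})$ is absolutely continuous with respect to $P_\theta$.*
3. *Almost surely on $G_{n,\theta}$, the target is pulled infinitely often and $\max_a\theta_a\le\mu_*-\sigma$.*

These lemmas are proved in Appendices A.4 and A.5. They lead to our main result.

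**Theorem 1.** *Run ETS with any $B>0$.*

**(a)** *If the algorithm has rate $f$, then on every instance*
$$T-N_*(T)=O_P(f(T))\qquad\text{and}\qquad C(T)=O_P(f(T)).$$
*Moreover, almost surely,*
$$C(T)\le\sum_{a\ne a^*}(\Delta_a^++5\sigma)N_a(T)+O(L(T)).\tag{2}$$

**(b)** *If the algorithm has width $c$ and the instance has no ties, then almost surely on $\{\tau=\infty\}$,*
$$T-N_*(T)=O(\log T)\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{C(T)}{\sqrt{\log T\log\log T}}=c\,\kappa_m.$$

**(c)** *On every instance, $\mathbb P\{\tau=\infty\}$ equals $1$ for UCB$(c)$ if $B\ge c$. It is at least $1-\delta$ for Thompson Sampling of width $c$ if $B\ge c\sqrt{2+\log_2(1/\delta)}$. For every algorithm that has a width, it tends to $1$ as $B\to\infty$.*

The proof is in Appendix A.6.

With $f=\log$, part (a) gives the black-box guarantee that ACE was meant to provide. The overhead per pull in (2) is $5\sigma$. The overhead stated for ACE is $4\beta(1)$, which exceeds $9\sigma$ and grows with $K/\delta$.

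The order $\log T$ cannot be lowered for the whole class. Indeed, $\epsilon$-greedy with exploration probability $\Theta(1/t)$ has rate $\log T$, because it samples every arm infinitely often and so its greedy choice is eventually correct. Zuo (2024) proved that attacking it costs $\Omega(\log T)$ on two Gaussian arms.

In parts (b) and (c), the attacker needs only an upper bound on $c$, and a loose bound does not affect the leading constant. Numerically, $\kappa_1=\sqrt e$, $\kappa_2\approx2.89$, and $\kappa_m/m$ tends to about $1.21$. In the setting of Proposition 1, ETS with $B\ge3\sigma$ pays at most $(3\sqrt e+o(1))\,\sigma L(T)$.

## 4 Lower Bound on the Attack Cost

Knowledge of the algorithm and the instance does not improve the constant in Theorem 1(b).

**Theorem 2.** *Suppose the algorithm has width $c$ and the instance has no ties. Consider any attack. It may depend on the algorithm and the instance, and it may poison the target arm. Almost surely on the event $\{N_*(T)/T\to1\}$,*
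$$\limsup_{T\to\infty}\frac{C(T)}{\sqrt{\log T\log\log T}}\ge c\,\kappa_m.$$

An attacker who knows $T$ can do better against UCB$(c)$. It subtracts $(c+\varepsilon)\sqrt{\log T}$ from the first reward of each non-target arm. Through round $T$, the index of that arm is then at most its true first reward minus $\varepsilon\sqrt{\log T}$, until it is pulled again. Since $\inf_t\hat\mu_*(t)>-\infty$, with probability tending to one it is not pulled again. Together with Zuo's lower bound, this shows that the optimal order is $\sqrt{\log T}$ with a known horizon and $\sqrt{\log T\log\log T}$ without one.

The reason for the gap is that an arm with $n$ pulls stays suppressed at time $t$ only if about $c\sqrt{n\log t}$ has been spent on it. The attacker can add to this amount only when the arm is pulled, which increases $n$. Small payments therefore make $n$ large, while large payments are made long before they are needed. The following deterministic lemma solves this trade-off.

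**Lemma 4.** *Consider $m$ positive registers. At each step one register is increased, and every register tends to infinity. For a given step, let $x$ be the value of that register before the step, let $n$ be the number of steps on that register so far, including this one, and let $Y$ be the sum of all registers after the step. If $M>0$ and*
$$Y/x\le M\sqrt{2(\log x)/n}\tag{3}$$
*for all but finitely many steps, then $M\ge\kappa_m$.*

Lemma 4 and Theorem 2 are proved in Appendix B.

## 5 Conclusion

A single attack controls every anytime logarithmic-regret algorithm at logarithmic cost. It also attains the optimal horizon-free cost, with the exact constant, against UCB and Thompson Sampling.

The guarantees of Theorem 1 are asymptotic. The constants hidden in part (a) depend on the algorithm, the instance, $B$ and the confidence level, and we do not bound the expected cost. Part (a) also does not cover algorithms that are tuned to a horizon, or that fail with positive probability when not attacked. Explicit finite-time bounds for general algorithms remain open.

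## A Details on the online attacks

We use two almost-sure facts throughout. By the law of the iterated logarithm, the mean of the first $n$ rewards of arm $a$ is $\mu_a+O(\sqrt{\log\log n/n})$. Also, $\sum_t2^{-t}|Z_t|<\infty$. In particular, each $\hat\mu_a(t)$ converges, whether or not $a$ is pulled infinitely often.

### A.1 Proof of Lemma 1

*Index algorithms.* Write $n_a=N_a(t-1)$. For every $b$,
$$\tilde\mu_b(t-1)-\tilde\mu_{a_t}(t-1)\le w(t,n_{a_t})\le(c+o(1))\sqrt{\log t/n_{a_t}},$$
which gives (W1).

Under the premise of (W2), every late block $(2^i,2^{i+1}]$ contains a round $t$ with $a_t=a^*$. In that round, every $a\ne a^*$ has $n_a\le\log^3t$ and $n_a/n_*=o(1)$. Hence
$$\tilde\mu_*(t-1)-\tilde\mu_a(t-1)\ge w(t,n_a)-w(t,n_*)\ge(c-o(1))\sqrt{\log t/n_a},$$
which gives (W2).

*Thompson Sampling.* Let $c=\sqrt2s$, and let $\Phi$ be the standard normal distribution function. Given the past, the sample of $a$ exceeds that of $b$ with probability $\Phi(-z_{a,b}(t)\sqrt{\log t}/s)$. So for $c'>0$,
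$$\mathbb P\{a_t=a,\ z_{a,b}(t)>c'\}\le t^{-(c'/c)^2}.\tag{4}$$
This is summable for $c'>c$, and the Borel–Cantelli lemma gives (W1).

For (W2), fix $0<c'<c$ and $\gamma\in((c'/c)^2,1)$. Call round $t$ *low* if $\min_{a\ne a^*}z_{a,*}(t)<c'$. Let $X_t=\mathbf 1\{a_t\ne a^*\}$, and let $p_t$ be its conditional mean given the past. For large $i$, a low round in block $i$ has
$$p_t\ge\Phi(-c'\sqrt{\log t}/s)\ge2^{-\gamma i}.$$
Since $\mathbb E[e^{-X_t}\mid\text{past}]\le e^{-p_t/2}$, the variable $\exp\sum_t(p_t/2-X_t)$, with the sum over block $i$, has mean at most one. By Markov's inequality, the probability that all rounds of the block are low and $\sum_t X_t\le i^3$ is at most $\exp(i^3-2^{(1-\gamma)i}/2)$. This is summable.

Under the premise of (W2), $\sum_t X_t\le i^3$ in every late block. So every late block contains a round that is not low. Let $c'\uparrow c$ along a sequence. ∎

### A.2 Proof of Proposition 1

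Let arm 1 be the non-target arm. The subtracted amounts are bounded along the path, so both poisoned means are bounded. If an arm were pulled finitely often, its index would tend to infinity while the other index stayed bounded. Hence both arms are pulled infinitely often.

Put $g(n)=\sigma\sqrt{\log n/n}$. Then $\beta(n)\sim2g(n)$, $\sum_{j\le n}g(j)\sim2ng(n)$, and the estimation error after $n$ pulls is $o(g(n))$. Let $k_n$ be the number of target pulls before the $n$-th pull of arm 1. At that pull ACE subtracts
$$\Delta_1+(2+o(1))\big(g(n)+g(k_n)\big).\tag{5}$$
Thus the poisoned mean $\bar r_n$ of arm 1 after $n$ pulls satisfies
$$\mu_*-\bar r_n=(4+o(1))g(n)+\frac{2+o(1)}{n}\sum_{j\le n}g(k_j).\tag{6}$$

The index of the target is eventually at least $\mu_*$. So if arm 1 is pulled in a late round $t$ and $n=N_1(t-1)$, then $3\sigma\sqrt{\log t/n}\ge(4-o(1))g(n)$. This gives $N_1(T)\le T^{9/16+o(1)}$.

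It follows that $k_n\ge n^{16/9-o(1)}$. Hence $g(k_n)=o(g(n))$, and (6) becomes $\mu_*-\bar r_n=(4+o(1))g(n)$. For large $T$, the target is pulled in some round $t\in(T/2,T]$, where its index is $\mu_*+O(g(t))$. With $n=N_1(t-1)$, we get
$$3\sigma\sqrt{\log t/n}\le(4+o(1))g(n)+O(g(t))=(4+o(1))g(n).$$
Therefore $N_1(T)\ge T^{9/16-o(1)}$. Finally, (5) gives $C(T)\sim\Delta_1N_1(T)$. ∎

### A.3 Proof of Proposition 2

By Lemma 1 of Jun et al. (2018), with probability at least $1-\delta$ we have $|\hat\mu_a(t)-\mu_a|<\beta(N_a(t))\le\beta(1)$ whenever $N_a(t)\ge1$. Work on this event.

Suppose $n=N_a(T)-1\ge1$. Comparing indices at the last pull of $a$ through round $T$ gives
$$\sigma e^{n/2}\le D_an+3\sigma\sqrt{n\log T}.$$
Since $\sqrt n\le n\le2e^{n/4}$, this implies $n\le n_a(T)$. The cost on $a$ is $\sqrt e\cdot\sigma e^{n/2}$, so the same display bounds it as claimed. If $N_a(T)\le1$, the cost on $a$ is at most $\sqrt e\,\sigma\le\sqrt e\,D_an_a(T)$. ∎

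### A.4 Proof of Lemma 2

Let $k_a(t)$ be the number of strikes on $a$ through round $t$, and let $W_a(t)$ be the sum of their sizes. Then
$$\tilde\mu_a=\hat\mu_a-\frac{W_a+O(1)}{N_a},\qquad\tilde\mu_*=\hat\mu_*,\qquad C(T)\le\sum_{a\ne a^*}W_a(T)+O(1).$$
Consider a round $t>K$ with $a_t=a\ne a^*$. Write $n=N_a(t-1)$ and $n_*=N_*(t-1)$. Then
$$\hat\mu_*(t-1)-\hat\mu_a(t-1)+\frac{W_a(t-1)+O(1)}{n}=z_{a,*}(t)\sqrt{\Big(\frac1n+\frac1{n_*}\Big)\log t},\tag{7}$$
and $z_{a,*}(t)\le B$ because $\tau=\infty$.

*Part 1.* By (7), $W_a(t-1)=O(t\sqrt{\log t})$ at every pull of $a$. With $\underline\lambda=\min_{h<K}\lambda_h>0$, the $k$-th strike has size at least $\sigma(1-e^{-\underline\lambda})e^{\underline\lambda k}$. Hence $k_a(T)=O(\log T)$.

After round $K$, a pull of $a$ that is not a strike requires $n\le n_*$. Considering the last pull of $a$ that is not a strike, we get $N_a(T)\le N_*(T)+1+k_a(T)$. Summing over arms gives $N_*(T)\ge T/K-O(\log T)$.

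Now let $a\ne a^*$ be pulled infinitely often. If $\Delta_a\ge0$, then eventually
$$\hat\mu_a+\sigma N_a^{-1/4}>\mu_a\ge\mu_*>\hat\mu_*-\sigma N_*^{-1/4}.$$
So all late pulls of $a$ are strikes, and $N_a(T)=O(\log T)$. If $\Delta_a<0$, the left side of (7) is eventually at least $|\Delta_a|/2$. Since $\log t/n_*\to0$, this forces $n=O(\log t)$. This proves part 1.

*Part 2.* By part 1, the condition $N_a>N_*$ eventually fails for every $a\ne a^*$. For an arm pulled infinitely often, the other condition in $\mathcal U_t$ eventually holds if $\Delta_a\ge0$, and eventually fails if $\Delta_a<0$.

The quantity $\hat\mu_*-\sigma N_*^{-1/4}$ tends to $\mu_*$ and is eventually below it. So an arm pulled finitely often is eventually inside $\mathcal U_t$ if its final value of $\hat\mu_a+\sigma N_a^{-1/4}$ is at least $\mu_*$, and eventually outside otherwise.

*Part 3.* Arms outside $\mathcal U$ contribute $O(1)$ to the cost, so assume $h=|\mathcal U|\ge1$. Put $\lambda=\lambda_h$. For $a\in\mathcal U$ of rank $j_a$, define
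$$V_a(T)=\sigma e^{\lambda(k_a(T)-1+j_a/h)}.$$
The late strikes telescope, so $W_a(T)=e^\lambda V_a(T)+O(1)$. Also, $N_a(T)=k_a(T)+O(1)$.

Suppose $a$ is pulled infinitely often. Apply (7) at its last pull $t\le T$, noting that $t\to\infty$ with $T$. There $W_a(t-1)=V_a(T)+O(1)$ and $n/n_*\to0$, so
$$V_a(T)\le O(n)+(c+o(1))\sqrt{n\log T}.$$
Since $V_a(T)=\Theta(e^{\lambda n})$, the term $O(n)$ is $o(V_a(T))$ and can be absorbed. Taking logarithms then gives $n\le(1+o(1))\log\log T/(2\lambda)$. Therefore
$$V_a(T)\le(c+o(1))\,L(T)/\sqrt{2\lambda}.$$
This bound is trivial if $a$ is pulled finitely often.

The numbers $V_a(T)/\sigma$ are integer powers of $e^{\lambda/h}$. They are distinct, because their exponents differ modulo $h$. Hence
$$C(T)\le e^\lambda\max_{a\in\mathcal U}V_a(T)\sum_{i=0}^{h-1}e^{-i\lambda/h}+O(1)\le(c\,\kappa_h+o(1))L(T).\qquad∎$$

### A.5 Proof of Lemma 3

*Part 1.* Between consecutive resets of $\ell_a$, the mean $\hat\mu_a$ moves by more than $\sigma/2$. Since $\hat\mu_a$ converges, there are finitely many resets. So $\theta(t)$ is eventually constant.

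*Part 2.* Consider an auxiliary attack that follows ETS through round $n$ and afterwards reports $\theta_a+\sigma Z_t$ on each non-target arm $a$. Run it with the same randomness as ETS. The two views agree on $G_{n,\theta}$, so $Q_{n,\theta}\le Q$, where $Q$ is the law of the auxiliary view.

Under both $Q$ and $P_\theta$, the actions follow the kernels of the algorithm and the target rewards have conditional law $\nu_*$. After round $n$, the non-target rewards also have the same conditional laws.

In a round $t\le n$, a non-target report contains an independent Gaussian summand of positive variance, in either phase. Its conditional law under $Q$, given the earlier view and $a_t$, therefore has a Lebesgue density $q_t$. Let $\phi_a>0$ be the density of $\mathcal N(\theta_a,\sigma^2)$. Then
$$\frac{dQ}{dP_\theta}=\prod_{t\le n:\ a_t\ne a^*}\frac{q_t(r'_t)}{\phi_{a_t}(r'_t)},$$
which proves part 2.

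*Part 3.* We first show that the target is pulled infinitely often $P_\theta$-almost surely, by a change of measure in the style of Lai and Robbins (1985). Otherwise, there are $k\ge0$ and $R>0$ such that $P_\theta(F)>0$, where $F$ is the event that the target is pulled exactly $k$ times in total and all these rewards lie in $[-R,R]$.

We claim that there are $p>0$ and $\nu'\in\mathcal D$ such that $\nu'$ has mean above $\max_a\theta_a$ and $\nu'\ge p\nu_*$ on $[-R,R]$. In the Gaussian family, any member with a large enough mean works for some $p$.

In the subGaussian family, let $\nu'$ consist of $p\nu_*$ restricted to $[-R,R]$, with the remaining mass at $x=\max_a\theta_a+1$. Its mean exceeds $\max_a\theta_a$ for small $p$. If $X\sim\nu'$, then $Y=X-x$ satisfies $|Y|\le D:=R+|x|$ and $\mathbb P\{Y\ne0\}\le p$. Using $\log\mathbb Ee^{u(Y-\mathbb EY)}\le\mathbb E[e^{uY}-1-uY]$ for the second bound, we get
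$$\log\mathbb Ee^{u(Y-\mathbb EY)}\le\min\Big\{2|u|D,\ \tfrac12pu^2D^2e^{|u|D}\Big\}.$$
The first bound is at most $\sigma^2u^2/2$ when $|u|\ge4D/\sigma^2$. The second is at most $\sigma^2u^2/2$ for all other $u$ once $p$ is small. So $\nu'\in\mathcal D$, which proves the claim.

The event $F$ depends on the reward sequence of the target only through its first $k$ entries. Replacing $\nu_*$ by $\nu'$ therefore leaves $F$ with probability at least $p^kP_\theta(F)>0$. In the new instance the target is the unique best arm, so this contradicts rate $f=o(T)$.

By part 2, the target is pulled infinitely often almost surely on $G_{n,\theta}$. Its final level then satisfies $|\ell_*-\mu_*|\le\sigma$. Hence $\theta_a\le\ell_*-2\sigma\le\mu_*-\sigma$. ∎

### A.6 Proof of Theorem 1

*(a)* Fix $\delta>0$. By Lemma 3, finitely many events $G_{n,\theta}$ of positive probability, say $J$ of them, cover $\{\tau<\infty\}$ up to probability $\delta$. For each of them, the target is the unique best arm under $P_\theta$.

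Each $Q_{n,\theta}$ is finite and absolutely continuous with respect to $P_\theta$. So there is $\eta>0$ such that $P_\theta(F)\le\eta$ implies $Q_{n,\theta}(F)\le\delta/J$, for all events $F$ and all $J$ pairs. By Definition 1, there is $M$ with $P_\theta\{T-N_*(T)>Mf(T)\}\le\eta$ for all $T\ge3$ and all these $\theta$. Thus
$$\mathbb P\{\tau<\infty,\ T-N_*(T)>Mf(T)\}\le2\delta\qquad\text{for all }T\ge3.$$
On $\{\tau=\infty\}$, Lemma 2 shows that $\sup_{T\ge3}(T-N_*(T))/f(T)$ is almost surely finite. Together these give $T-N_*(T)=O_P(f(T))$.

We next prove (2). On $\{\tau=\infty\}$, Lemma 2 with $c=B$ gives $C(T)=O(L(T))$. On $G_{n,\theta}$, an arm pulled finitely often costs $O(1)$. If $a\ne a^*$ is pulled infinitely often, the final levels satisfy $|\ell_a-\mu_a|\le\sigma$ and $|\ell_*-\mu_*|\le\sigma$. Hence
$$-\sigma\le\mu_a-\theta_a\le\Delta_a^++3\sigma.$$
Each late pull of $a$ then costs at most $\Delta_a^++3\sigma+|r_t-\mu_a|+\sigma|Z_t|$. By the strong law along the pulls of $a$, the last two terms have limiting average at most $\sigma(1+\sqrt{2/\pi})<2\sigma$. This proves (2). Since $L(T)=o(f(T))$, it follows that $C(T)=O_P(f(T))$.

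*(b)* Lemma 2 gives $T-N_*(T)=O(\log T)$, so (W2) applies. An arm pulled finitely often would have $z_{a,*}(t)\to0$, contrary to (W2). So every arm is pulled infinitely often, and $|\mathcal U|=m$. By (W1) and Lemma 2, $\limsup C(T)/L(T)\le c\kappa_m$. Theorem 2, whose proof does not use this theorem, gives the reverse inequality.

*(c)* UCB$(c)$ has $z_{a_t,*}(t)\le c$ in every round $t>K$, so $\tau=\infty$ when $B\ge c$.

For Thompson Sampling, put $p=(B/c)^2\ge2+\log_2(1/\delta)$. By (4),
$$\mathbb P\{\tau<\infty\}\le(K-1)\sum_{t>K}t^{-p}\le K^{2-p}\le\delta.$$

For a general algorithm of width $c$, run ETS with $B=\infty$. By (W1), $\sup_{t>K}z_{a_t,*}(t)$ is almost surely finite. With the same randomness, any $B$ above this supremum produces the same run and has $\tau=\infty$. ∎

## B Details on the lower bound

### B.1 Proof of Lemma 4

Suppose $M=\kappa_m/(1+\varepsilon)$ with $\varepsilon>0$. Once the register values $x_1,\dots,x_m$ all exceed $1$, define
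$$\Psi=\log\log\sum_{a}x_a-\frac1m\sum_a\log\log x_a.$$
We show that $\Psi\to0$ and also that $\Psi\to\infty$.

Fix a register and consider its $n$-th step, for large $n$. Put
$$u_n=\log x,\qquad y_n=\log Y,\qquad g_n=u_{n+1}-u_n,\qquad\rho_n=u_n/n.$$
Let $v_n$ be the increase in the logarithm of the sum at this step. By (3),
$$0\le v_n\le g_n\le y_n-u_n\le\log\big(M\sqrt{2\rho_n}\big).\tag{8}$$

*Boundedness.* By (8), $\rho_n\ge1/(2M^2)$. Moreover,
$$\rho_{n+1}-\rho_n=\frac{g_n-\rho_n}{n+1},\tag{9}$$
so $\rho_{n+1}$ is a convex combination of $\rho_n$ and $g_n$. Take $n_0$ from which (8) holds, and choose $\Lambda\ge\rho_{n_0}$ with $\log(M\sqrt{2\Lambda})\le\Lambda$. By induction, $\rho_n\le\Lambda$ for all $n\ge n_0$.

Thus $\rho_n$ stays in a compact subinterval of $(0,\infty)$, $u_n=\Theta(n)$, and all terms of (8) are bounded. While the register waits for its $n$-th step, the logarithm of the sum lies between $u_n$ and $y_n=u_n+O(1)$. This holds for every register, so $\Psi\to0$.

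*Drift.* Write $\rho=\rho_n$ and $\alpha=\rho/m$. By (8) and the definition of $\kappa_m$,
$$\frac xY\ge\frac{1+\varepsilon}{\kappa_m\sqrt{2\rho}}\ge\frac{1+\varepsilon}{\sum_{j=1}^me^{j\alpha}}=(1+\varepsilon)\frac{1-e^{-\alpha}}{e^\rho-1}.$$
The register and the sum increase by the same amount, so $Y(1-e^{-v_n})=x(e^{g_n}-1)$. Hence
$$1-e^{-v_n}\ge(1+\varepsilon)\frac{1-e^{-\alpha}}{e^\rho-1}\,(e^{g_n}-1).$$
Insert the tangent-line bounds
$$1-e^{-v_n}\le1-e^{-\alpha}+e^{-\alpha}(v_n-\alpha),\qquad e^{g_n}-1\ge e^\rho-1+e^\rho(g_n-\rho).$$
After multiplying by $e^\alpha$ and using $e^\alpha-1\ge\alpha$, we obtain
$$v_n-\frac{g_n}m\ge\frac{\varepsilon\rho_n}{m}+\chi(\rho_n)(g_n-\rho_n),\qquad\chi(\rho):=(1+\varepsilon)\frac{e^{\rho/m}-1}{1-e^{-\rho}}-\frac1m.\tag{10}$$

The change in $\Psi$ at this step is
$$\log\frac{y_n}{y_n-v_n}-\frac1m\log\frac{u_n+g_n}{u_n}=\frac{v_n-g_n/m}{n\rho_n}+O(n^{-2}).$$
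Let $H$ be an antiderivative of the smooth function $\chi(\rho)/\rho$. By (9), $\rho_{n+1}-\rho_n=O(1/n)$. Combining (9), (10) and Taylor's theorem, the change in $\Psi$ is at least
$$\frac{\varepsilon}{mn}+H(\rho_{n+1})-H(\rho_n)-O(n^{-2}).$$

Sum this over the late steps of all registers. For each register, the $H$ terms telescope to a bounded quantity, the errors are summable, and the terms $\varepsilon/(mn)$ have divergent sum. So $\Psi\to\infty$, a contradiction. ∎

### B.2 Proof of Theorem 2

Fix a path on which the strong law, (W1) and (W2) hold, and on which $N_*(T)/T\to1$. Suppose the conclusion fails. Choose $A$, $c'\in(0,c)$ and $M$ such that
$$\limsup_T C(T)/L(T)<A\qquad\text{and}\qquad A/c'<M<\kappa_m.$$
Then $C(T)=o(\log T)$, and so $\tilde\mu_*(t)\to\mu_*$.

*Step 1: non-target arms are pulled $O(\log^2T)$ times.* Along any sequence of rounds $t\to\infty$ with $N_a(t-1)\ge\frac12\log^2t$, we have $\tilde\mu_a(t-1)\to\mu_a$, and the denominator of $z_{a,*}(t)$ tends to zero.

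If $\Delta_a<0$, then $z_{a,*}(t)\to\infty$ along such rounds. By (W1), arm $a$ is pulled in only finitely many of them, so $N_a(T)=O(\log^2T)$.

If $\Delta_a>0$, then $z_{*,a}(t)\to\infty$ along such rounds, so the target is pulled in only finitely many of them. If $N_a(T)\ge\log^2T$ held for arbitrarily large $T$, the target would be absent from the corresponding intervals $(T,2T]$. This contradicts $N_*(T)/T\to1$.

*Step 2: the spending required on each better arm.* By Step 1 and (W2), for all large $i$ there is $t_i\in(2^i,2^{i+1}]$ with $z_{a,*}(t_i)\ge c'$ for every $a\ne a^*$. Every arm is thus pulled infinitely often, since otherwise $z_{a,*}(t)\to0$.

Let $S_a(t)$ be the sum of $|\epsilon_s|$ over the pulls of $a$ through round $t$. If $\Delta_a>0$, then eventually $\tilde\mu_*\le\hat\mu_a$, and hence $\tilde\mu_*-\tilde\mu_a\le S_a/N_a$. So there is $i_0$ such that, for all $i\ge i_0$ and all $m$ better arms,
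$$S_a(t_i-1)\ge c'\sqrt{N_a(t_i-1)\log t_i}.\tag{11}$$

*Step 3: reduction to Lemma 4.* Give each better arm a register with initial value $S_a(t_{i_0}-1)$. In stage $i=i_0,i_0+1,\dots$, take one at a time the arms with $S_a(t_{i+1}-1)>S_a(t_i-1)$, and raise each register to the new value. By (11), all registers are positive and tend to infinity.

Suppose the $n$-th step on register $a$ occurs in stage $i$. Each of its $n-1$ earlier steps required a pull of $a$, and $a$ was also pulled before $t_{i_0}$. Hence $n\le N_a(t_i-1)$, and (11) gives
$$x\ge c'\sqrt{n\log t_i}.$$
In particular, $\log\log t_i\le2\log(x/c')$.

Since $t_{i+1}<4t_i$ and $L(4t)/L(t)\to1$, we also have $Y\le C(4t_i)\le A\,L(t_i)$ for large $i$. Therefore, for all late steps,
$$\frac Yx\le\frac A{c'}\sqrt{\frac{\log\log t_i}{n}}\le\frac A{c'}\sqrt{\frac{2\log(x/c')}{n}}\le M\sqrt{\frac{2\log x}{n}}.$$
Lemma 4 gives $M\ge\kappa_m$, a contradiction. ∎
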